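\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\efi}{\mathtt{EF1}}
\newcommand{\wefi}{\mathtt{WEF1}}
\newcommand{\po}{\mathtt{PO}}
\newcommand{\fpo}{\mathtt{fPO}}
\newcommand{\poly}{\mathrm{poly}}

\title{A Simple Auction for Weighted Envy-Freeness up to One Item\\ and Pareto Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the allocation of indivisible items to agents with nonnegative additive valuations and positive weights.
Chakraborty, Igarashi, Suksompong, and Zick proved that some allocation is both weighted envy-free up to one item (WEF1) and Pareto optimal, and that for integer values and weights one can be found in pseudo-polynomial time.
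We give a self-contained proof of both statements in about one page.
Our algorithm is an ascending auction with a single rule: an agent for whom WEF1 fails takes an item with the best ratio of value to price, possibly one that she already holds, and raises its price by a fixed increment.
The analysis uses no alternating paths, no potential function on a graph, and no rounding of the input.
\end{abstract}

\section{Introduction}

When a group shares out a set of indivisible items, its members often have unequal claims.
Partners who dissolve a firm, for example, may hold different stakes in it, and a partner with twice the stake of another will measure her bundle against twice the value of his.
Such envy cannot always be avoided, since there may be only one item to give away.
For equal claims, the usual remedy is \emph{envy-freeness up to one item} ($\efi$), which tolerates envy that disappears once some item of the envied bundle is disregarded \citep{lipton,budish}.
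\citet{cisz} extended this notion to agents with \emph{weights}, and called the extension $\wefi$.

A central result of their article is that, for additive valuations, $\wefi$ is compatible with Pareto optimality ($\po$), and that the two can be achieved together in pseudo-polynomial time on integer inputs.
Their proof adapts the market algorithm of \citet{bkv}.
It rounds the values and weights, passes items along shortest paths towards an agent with the least weighted spending, and raises the prices of a whole set of items by one of three factors.
The analysis takes more than twenty auxiliary statements, two of which are imported from Barman et al.\ without proof.
In this article, we show that the theorem follows from a much more elementary process.

\subsection{Our Contributions}

We prove the theorem of \citet[Section~4.2]{cisz} at full strength (Theorem~\ref{thm:main}).
Existence holds for all nonnegative real additive valuations and positive real weights, and the pseudo-polynomial bound holds whenever these numbers are integers.
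The proof relies on no outside result.

After fixing notation in Section~\ref{sec:prelims}, we present an auction in Section~\ref{sec:main} in which each step affects a single item.
Two design choices keep the analysis short.
First, an agent need not hold items with exactly the best ratio of value to price: she may overpay for each item by a small increment.
A price can then rise on its own, so there is no need to track which agents can reach one another through exchanges.
Second, the right to bid belongs to any agent for whom $\wefi$ fails under the true valuations.
Fairness of the output is therefore just the stopping condition, and there is no least spender to follow.
Pareto optimality and termination each come down to one chain of inequalities.
As a by-product, a short limit argument shows that, in the existence statement, $\po$ can be strengthened to fractional Pareto optimality ($\fpo$).

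\subsection{Related Work}

The closest works are those of \citet{bkv} and \citet{cisz}, and we reuse several of their ideas.
These are the initial allocation and prices, the use of prices to certify efficiency, an upper bound on the (weighted) price of each bundle less one item, and the use of integrality to turn approximate guarantees into exact ones.
Obtaining $\fpo$ in the limit is also due to Barman et al.
Bidding by a fixed increment comes from auctions for the assignment problem \citep{dgs,bertsekas}.
In particular, our Lemmas~\ref{lem:slack} and~\ref{lem:po} are analogs of Bertsekas's $\epsilon$-complementary slackness and of his proof that a small increment yields an exact optimum.
\citet{gargkapoor} used auctions driven by value-to-price ratios to approximate market equilibria with divisible goods.
What we add is the rule that violations of $\wefi$ trigger the bids, together with the proof that this bidding stops.

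For equal weights, maximizing Nash welfare gives a short proof that $\efi$ and $\po$ allocations exist \citep{ckmpsw}.
That proof provides no pseudo-polynomial algorithm, and maximizing weighted Nash welfare can violate $\wefi$ \citep{cisz}.
Later algorithms for equal weights aim at $\efi$ and $\fpo$.
\citet{gargmurhekar} proposed a pseudo-polynomial one, whose analysis was questioned by \citet{mahara24}, and Mahara gave one that is polynomial for a fixed number of agents.
Both retain alternating paths and simultaneous price rises.
\citet{shah} reports a strongly polynomial algorithm for $\efi$ and $\fpo$, based on computing ``ceiling weights'' and cited there as [DIM$^+$26].
For equal entitlements, that guarantee is stronger than ours.
We know the work only through Shah's account, so we can neither say whether it covers unequal entitlements nor compare its proof with ours.

In the weighted setting, \citet{msy} gave a succinct proof that the picking sequence of Chakraborty et al.\ is $\wefi$; that procedure does not ensure $\po$.
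Fixed-point methods have been used to combine $\fpo$ with $\wefi$ for chores \citep{mahara26}, and with a weaker fairness notion for mixtures of goods and chores \citep{lltz}.

\section{Preliminaries}\label{sec:prelims}

Let $N$ be a set of $n$ \emph{agents} and $O$ a set of $m$ \emph{items}.
Agent $i$ has a \emph{weight} $w_i>0$ and a value $v_i(o)\ge 0$ for each item $o$.
Valuations are \emph{additive}: a \emph{bundle} $S\subseteq O$ is worth $v_i(S)=\sum_{o\in S}v_i(o)$ to agent $i$.
We write $v_{\max}$ for the largest value of a single item, and $w_{\min}$ and $w_{\max}$ for the smallest and largest weights.
An \emph{allocation} $A=(A_i)_{i\in N}$ consists of pairwise disjoint bundles, and is \emph{complete} if they cover $O$.

\begin{definition}
In an allocation $A$, agent $i$ \emph{objects to} agent $j$ if $A_j\neq\emptyset$ and
\[
\frac{v_i(A_i)}{w_i}<\frac{v_i(A_j\setminus\{o\})}{w_j}\qquad\text{for every } o\in A_j.
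\]
The allocation is \emph{weighted envy-free up to one item} ($\wefi$) if no agent objects to another.
\end{definition}

An allocation $B$ \emph{Pareto dominates} $A$ if $v_i(B_i)\ge v_i(A_i)$ for every $i$, with at least one strict inequality.
If there is no such $B$, then $A$ is \emph{Pareto optimal} ($\po$).

We assume that each agent values some item positively and that each item is valued positively by some agent.
This loses no generality: any other agent can be given nothing, and any other item can be handed out arbitrarily at the end, without affecting fairness or efficiency.

\begin{definition}
A number $\delta>0$ is a \emph{gap} of the instance if, for all agents $i,j$ (possibly equal) and all bundles $S,T$,
\begin{equation}\label{eq:gap}
v_i(T)<\frac{w_i}{w_j}\,v_i(S)
\quad\Longrightarrow\quad
v_i(T)+\delta\le\frac{w_i}{w_j}\,v_i(S).
\end{equation}
\end{definition}

Every instance has a gap, as there are finitely many choices of $i,j,S,T$.
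If all values and weights are integers, then $1/w_{\max}$ is a gap, because $\frac{w_i}{w_j}v_i(S)-v_i(T)$ is an integer multiple of $1/w_j$.

Finally, given positive \emph{prices} $(p_o)_{o\in O}$, let $p(S):=\sum_{o\in S}p_o$, and let $\alpha_i:=\max_{o\in O}v_i(o)/p_o$ be the \emph{maximum bang per buck ratio} of agent $i$.
Then $\alpha_i>0$ and
\begin{equation}\label{eq:upper}
v_i(S)\le\alpha_i\,p(S)\qquad\text{for every bundle } S.
\end{equation}

\section{$\wefi$ and $\po$ Allocations}\label{sec:main}

We now state the theorem of Chakraborty et al.\ and give the new proof.

\begin{theorem}\label{thm:main}
Every instance with nonnegative additive valuations and positive real weights admits a complete allocation that is $\wefi$ and $\po$.
If all values and weights are integers, one can be found in time $\poly(m,n,v_{\max},w_{\max})$.
\end{theorem}

\begin{algorithm}[ht]
\caption{Auction among Objecting Agents}\label{alg:auction}
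\begin{algorithmic}[1]
\REQUIRE A gap $\delta$ and an increment $\epsilon$ with $0<\epsilon<\delta/m$.
\STATE Give each item $o$ to an agent with the highest value for it, and set $p_o\leftarrow\max_{i\in N}v_i(o)$.
\WHILE{some agent $i$ objects to another agent}
\STATE Choose $o^*\in O$ maximizing $v_i(o^*)/p_{o^*}$.
\STATE Move $o^*$ to $A_i$ (it may be there already), and set $p_{o^*}\leftarrow p_{o^*}+\epsilon$.
\ENDWHILE
\RETURN $A$
\end{algorithmic}
\end{algorithm}

We call an iteration of Algorithm~\ref{alg:auction} a \emph{bid} by $i$ on $o^*$.
All choices left open are arbitrary, and $o^*$ need not belong to the agent to whom $i$ objects.
Note that the allocation is always complete.

The intuition is as follows.
Each item is overpaid by at most $\epsilon$, so the total overpayment is too small to leave room for a Pareto improvement.
As for termination, imagine that the agents have budgets proportional to their weights, and that each bundle fits its owner's budget once one item is set aside.
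We will see that the \emph{entire} bundle of an objecting agent then fits her budget, so after her bid she can set aside the item that she bid on.
Moreover, her objection exhibits a set of bounded price that she values positively, so her best buy cannot be too expensive.

Below, $A$, $p$, and $\alpha_i$ refer to the current state whenever the \textbf{while} condition is tested.
We begin with a near-converse of \eqref{eq:upper} for an agent's own bundle.

\begin{lemma}\label{lem:slack}
Throughout the algorithm, every agent $i$ satisfies
\[
\alpha_i\le 1\qquad\text{and}\qquad v_i(A_i)\ge\alpha_i\bigl(p(A_i)-\epsilon|A_i|\bigr).
\]
\end{lemma}

\begin{proof}
The initial prices give $\alpha_i\le 1$, and $\alpha_i$ never increases because prices never decrease.
It remains to show that $v_i(o)\ge\alpha_i(p_o-\epsilon)$ for each $o\in A_i$.
If nobody has bid on $o$, this follows from $v_i(o)=p_o$.
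Otherwise, the latest bid on $o$ was made by $i$, when its price was $p_o-\epsilon$.
Hence $v_i(o)/(p_o-\epsilon)$ was her maximum ratio at that time, which is at least the current $\alpha_i$.
\end{proof}

\begin{lemma}\label{lem:po}
Throughout the algorithm, the allocation $A$ is $\po$.
\end{lemma}

\begin{proof}
Suppose that $B$ Pareto dominates $A$.
By \eqref{eq:gap} with $j=i$, an agent who is strictly better off in $B$ gains at least $\delta$.
Using \eqref{eq:upper} and then the two parts of Lemma~\ref{lem:slack}, we obtain
\[
p(O)\;\ge\;\sum_{i\in N}\frac{v_i(B_i)}{\alpha_i}
\;\ge\;\delta+\sum_{i\in N}\frac{v_i(A_i)}{\alpha_i}
\;\ge\;\delta+p(O)-\epsilon m,
\]
which contradicts $\epsilon<\delta/m$.
\end{proof}

To bound the prices, let $K:=mv_{\max}/w_{\min}$ and $P:=Kv_{\max}w_{\max}/\delta$.
The number $Kw_j$ plays the role of agent $j$'s budget.

\begin{lemma}\label{lem:price}
Every bid is made on an item whose price just before the bid is at most $P$.
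\end{lemma}

\begin{proof}
We prove the claim together with the following invariant:
\begin{equation}\label{eq:inv}
\text{every nonempty bundle $A_j$ contains an item $o$ with } p(A_j\setminus\{o\})\le Kw_j.
\end{equation}
The invariant holds initially, when $p(O)\le mv_{\max}\le Kw_j$.

Assume that it holds just before agent $i$, who objects to agent $j$, bids on $o^*$.
Let $S:=A_j\setminus\{o\}$, with $o$ as in \eqref{eq:inv}.
Then
\[
\max\{\delta,\ \alpha_i\,p(A_i)\}
\;\le\; v_i(A_i)+\delta
\;\le\;\frac{w_i}{w_j}\,v_i(S)
\;\le\;\frac{w_i}{w_j}\,\alpha_i\,p(S)
\;\le\;\alpha_iKw_i.
\]
The first inequality uses Lemma~\ref{lem:slack} and $\alpha_i\epsilon|A_i|\le\epsilon m<\delta$.
The second uses the objection and \eqref{eq:gap}, the third uses \eqref{eq:upper}, and the last uses \eqref{eq:inv}.

Comparing the two ends gives two conclusions.
First, $1/\alpha_i\le Kw_i/\delta$, so $p_{o^*}=v_i(o^*)/\alpha_i\le P$, as claimed.
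Second, $p(A_i)\le Kw_i$ before the bid.
Since the bid affects only $o^*$, agent $i$ satisfies \eqref{eq:inv} afterwards with $o=o^*$.
Any other agent either is unaffected or loses $o^*$, and the prices of her remaining items stay the same.
If she keeps the item that she set aside in \eqref{eq:inv}, she can set it aside again; if she loses it, her whole remaining bundle is within her budget.
Thus \eqref{eq:inv} is preserved.
\end{proof}

The theorem now follows by counting bids.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:auction} with any gap $\delta$ and with $\epsilon=\delta/(2m)$.
Each bid raises a price by $\epsilon$, so by Lemma~\ref{lem:price} each item receives at most $P/\epsilon+1$ bids.
Hence the algorithm stops.
Its output is complete, is $\wefi$ by the stopping condition, and is $\po$ by Lemma~\ref{lem:po}.

For integer inputs, take $\delta=1/w_{\max}$.
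Then $P\le mv_{\max}^2w_{\max}^2$ and $1/\epsilon=2mw_{\max}$, so there are at most $2m^3v_{\max}^2w_{\max}^3+m$ bids.
An iteration takes $O(nm)$ arithmetic operations, since one pass over the items gives an agent her value for each nonempty bundle and for her favorite item in it.
All prices are integer multiples of $\epsilon$ not exceeding $v_{\max}+P+\epsilon$.
After clearing denominators, these operations therefore involve only integers of magnitude $\poly(m,v_{\max},w_{\max})$.
\end{proof}

This completes the proof of the theorem; we close the section with a by-product.
An allocation is \emph{fractionally Pareto optimal} ($\fpo$) if it is not Pareto dominated even when items may be split, with a fraction $x$ of item $o$ worth $x\,v_i(o)$ to agent $i$.

\begin{corollary}\label{cor:fpo}
Every instance with nonnegative additive valuations and positive real weights admits a complete allocation that is $\wefi$ and $\fpo$.
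\end{corollary}

\begin{proof}
Fix a gap $\delta$ and run the algorithm for a sequence of increments tending to $0$.
Since $P$ does not depend on $\epsilon$, each final price lies between its positive initial value and $v_{\max}+P+\delta$.
Along a subsequence, the output is therefore a fixed $\wefi$ allocation $A$, and the final prices converge to positive prices $p$.
Each $\alpha_i$ is continuous in the prices, so Lemma~\ref{lem:slack} gives $\sum_{i\in N}v_i(A_i)/\alpha_i\ge p(O)$ in the limit.
On the other hand, $v_i(o)/\alpha_i\le p_o$ for all $i$ and $o$, so the corresponding sum for any fractional allocation is at most $p(O)$.
A fractional Pareto improvement would strictly increase this sum, and hence cannot exist.
\end{proof}

\section{Discussion and Future Work}

We have shown that, for additive goods, a $\wefi$ and $\po$ allocation is reached by letting objecting agents bid in any order.
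Unequal entitlements add almost nothing to the argument: the algorithm consults the weights only to recognize objections and to set the increment.
With equal weights, the same proof yields the pseudo-polynomial $\efi$ and $\po$ theorem of \citet{bkv}.

Our running time, like that of \citet{cisz}, is pseudo-polynomial, and Corollary~\ref{cor:fpo} asserts existence only.
For the assignment problem, gradually shrinking the increment makes the auction run in polynomial time.
It would be interesting to know whether a similar device works here while keeping the proof short.

\end{document}
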